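# THE INFORMATION IN VARIABLE KNOTS: WHICH ORDER STATISTICS ARE ASYMPTOTICALLY SUFFICIENT FOR A LOG-CONCAVE DENSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A variable knot density estimate uses the sample only through a subset of its order statistics. For the class of all log-concave densities on the line, the distance of such a subset from sufficiency is determined up to absolute constants, for every sample size $n\ge2$ and every prescribed set of ranks. For the best choice of $\ell\le n/2$ ranks the distance is of order $\min(1,n^{1/3}/\ell)$, and this order is attained by ranks graded as fourth powers toward each tail. Thus $\ell$ prescribed order statistics can be asymptotically sufficient if and only if $\ell/n^{1/3}\to\infty$. The threshold is the same for Le Cam's deficiency. Knots equally spaced over the sample range fail whenever $\ell=o(n^{1/3}\log n)$. If each knot may be chosen after seeing the earlier ones, the least distance from sufficiency is of order $\min(1,n^{3/10}/\ell)$, for $\ell$ up to a small multiple of $n$. The upper bounds extend, with other constants, to classes containing the Student and Pareto densities.

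## 1. Introduction and Summary

This note concerns the information that is kept when a sample c.d.f. is recorded only at a set of knots. In the histospline of Boneva, Kendall and Stefanov [4] the knots are equally spaced. Wahba [15] placed them at every $k$th order statistic and chose $k$ to balance bias against variance. For smooth densities on $[0,1]$ bounded away from zero, she obtained the same pointwise rate of convergence as with equal spacing. She left open which kind of knot is preferable, and suggested that order statistics might carry more information.

A rate for one estimate and one loss cannot decide this. We compare the knots themselves, by asking how far they are from being sufficient. We do so for a class in which location, scale and support are all unknown, so that it matters whether the knots follow the data.

Let $t_1<\dots<t_n$, $n\ge2$, be the order statistics of a sample from $f$, and let $P_f$ be their joint law. Write $\|P-Q\|=\sup_A|P(A)-Q(A)|$. For a statistic $T$ and a class $\mathcal F$ of densities, put

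$$\eta(T,\mathcal F)=\inf_{\{Q_f\}}\ \sup_{f\in\mathcal F}\|P_f-Q_f\|. \tag{1.1}$$

The infimum is over families under which the conditional law of the sample given $T$ does not depend on $f$. This is a version of Le Cam's insufficiency [10], and $\eta\to0$ is the classical meaning of asymptotic sufficiency.

The deficiency [9] is $\delta(T,\mathcal F)=\inf_K\sup_f\|KP_f^T-P_f\|$, where $P_f^T$ is the law of $T$ and $K$ ranges over Markov kernels. Always $\delta\le2\eta$. For any loss with values in $[0,1]$, the risk of any procedure can be matched to within $\delta$ using $T$ alone.

Let $\mathcal L$ be the class of all log-concave densities on the line. For a density which is positive and continuous on an open interval and zero elsewhere, with c.d.f. $F$, put

$$J(u)=f(F^{-1}(u)),\qquad \phi(u)=\log J(u).$$

For $M\ge1$ let

$$\mathcal C(M)=\{f:\ \phi\text{ is concave and }|\phi'(u)|\le M/\min(u,1-u)\text{ on }(0,1)\}.$$

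Derivatives of concave functions are taken from the right. The bound on $\phi'$ is the condition of Csörgő and Révész [6].

Since $J'=(\log f)'\circ F^{-1}$, the density $f$ is log-concave exactly when $J$ is concave (see [3]). A positive concave $J$ satisfies $|J'(u)|\le J(u)/\min(u,1-u)$, so $\mathcal L\subset\mathcal C(1)$. Similarly, if $f^s$ is convex for some $-1<s<0$, then $J^{1+s}$ is concave and $f\in\mathcal C(1/(1+s))$. This covers the Student and Pareto densities.

For a nonempty set $R\subset\{1,\dots,n\}$ let $T_R=(t_r)_{r\in R}$. Let $d(i)$ be the distance from the rank $i$ to $R$, and let $i^*=\min(i,n+1-i)$. Define

$$\lambda(i)=\frac1{(i^*)^2}\sum_{\substack{1\le j\le n\\ |j-i|\le (i^*)^{2/3}}}d(j)^2,\qquad \Lambda_N=\max_{N\le i^*<2N}\lambda(i),\qquad \Lambda(R)=\sum_N\Lambda_N. \tag{1.2}$$

Here and below $N$ runs through the powers $1,2,4,\dots$ not exceeding $(n+1)/2$.

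Our main result is that, for every $n\ge2$ and every $R$,

$$c\min\{1,\Lambda(R)^{1/2}\}\le\eta(T_R,\mathcal L)\le\eta(T_R,\mathcal C(M))\le C\min\{1,\Lambda(R)^{1/2}\}, \tag{1.3}$$

where $c>0$ is absolute and $C$ depends only on $M$.

The form of (1.2) has a simple explanation. A corner of $\log f$ near rank $i$ can be reshaped over about $(i^*)^{2/3}$ ranks without the change being detected. On that window the slope of $\log f$ is unknown, and so is the law of the omitted observations. A log-concave density can have one such corner for every $N$.

Which knots should one use? For the class $\mathcal L$ we obtain the following answers.

i) Every $k$th order statistic, $k\ge2$, is never asymptotically sufficient. If a block of extremes is added at each end, the total number of knots must still grow faster than $n^{3/5}$.

ii) With $\ell$ equal bins between $t_1$ and $t_n$, $\delta\to1$ whenever $\ell=o(n^{1/3}\log n)$.

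iii) The best $\ell\le n/2$ prescribed ranks give $\eta\asymp\min(1,n^{1/3}/\ell)$. Neither $\eta$ nor $\delta$ can tend to zero for prescribed ranks unless $\ell/n^{1/3}\to\infty$.

iv) The best $\ell$ sequentially chosen knots give $\eta\asymp\min(1,n^{3/10}/\ell)$, for $\ell$ up to a small multiple of $n$.

So, in the worst case over $\mathcal L$, properly graded order statistics do keep more information than equally spaced knots. We have not found the exact order of $\delta$, and iv) is proved for $\eta$ only. All the densities considered are unimodal.

The closest earlier work is on sparse order statistics. Weiss [16] proved their asymptotic sufficiency for regular densities within order $n^{-1/2}$ of the uniform. Reiss [13], [14, Chapter 10] bounded the deficiency for densities near a fixed one, by refilling the gaps with artificial observations. We use this device, as Carter [5] does for bin counts. For the sufficiency of extremes in non-regular location models see Marohn [12].

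Here there is no fixed density from which to refill, so the slope of $\log f$ must be learned from the knots. Estimation of this slope from the full sample, for subclasses of $\mathcal L$, is studied in [11]. Our slope estimate combines the bracketing used for shape-restricted confidence bands [7] with an intersection of intervals in the manner of [8]. The sequential rule uses dyadic splitting as in [2], and the lower bounds use a hypercube as in [1].

Section 2 defines the knot rules and the refilled sample. Upper bounds are proved in Section 3 and lower bounds in Section 4. They are combined in Section 5.

## 2. Definition of the Knot Rules and of the Interpolated Sample.

A *rule with $\ell$ knots* asks at most $\ell$ questions, each of the form "what is $t_r$?" or "how many observations are at most $x$?" Each question is a measurable function of the earlier answers. The statistic $T$ is the list of answers, and the points $t_r$ or $x$ are the knots. A prescribed set of ranks is the simplest example.

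The knots cut the line into open intervals $I$, called *gaps*. The statistic $T$ determines the number $n_I$ of observations in each gap, and we call these observations *missing*. By the Markov property of order statistics and induction on the number of questions,

$$\text{given }T,\text{ the gaps contain independent samples of sizes }n_I\text{ from the densities } f1_I\Big/\!\int_I f. \tag{2.1}$$

If $\{Q_f\}$ is a family as in (1.1), with common conditional law $K$, the triangle inequality gives

$$E_f\|K(\cdot\,|T)-P_f(\cdot\,|T)\|\le\|P_f^T-Q_f^T\|+\|Q_f-P_f\|\le2\|P_f-Q_f\|. \tag{2.2}$$

In particular $\delta\le2\eta$. Also, asking further questions cannot increase $\eta$, since $K$ may be conditioned on the further answers.

Suppose now that $t_1$ and $t_n$ are knots. For each bounded gap choose a number $b_I$ depending on $T$, and draw $n_I$ points from the density on $I$ proportional to $e^{b_Ix}$. Together with the recorded observations, these form the *interpolated sample*. It gives the same answers as the original sample, and $T$ is sufficient for its law.

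The oscillation of $\log f(x)-b_Ix$ on $I$ is at most

$$\omega_I=\int_{F(I)}|\phi'(u)-b_I/J(u)|\,du. \tag{2.3}$$

By Hoeffding's lemma, the Kullback–Leibler divergence between the true and artificial densities on $I$ is at most $\omega_I^2/8$.

The squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dQ})^2$ is at most this divergence, is at most 2, is subadditive over products, and is at least $\|P-Q\|^2$. Hence, if the gaps with $n_I>0$ are divided into groups,

$$\eta(T,\mathcal F)^2\le\sup_{f\in\mathcal F}\ \sum_{\text{groups}}E_f\min\Big\{2,\sum_{I\in\text{group}}n_I\omega_I^2\Big\}. \tag{2.4}$$

## 3. Upper Bounds for $\eta$.

In this section $f\in\mathcal C(M)$, and all constants depend only on $M$. The *lower octave* $N$ consists of the ranks from $N$ to $N'=\min(2N,\lceil(n+1)/2\rceil)$. The upper octaves are their mirror images and are handled by reflection. We take $N\ge N_0$, a large constant. In both constructions below, all observations in the smaller octaves will be knots.

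Write $U_i=F(t_i)=\Gamma_i/\Gamma_{n+1}$, where $\Gamma_i=\xi_1+\dots+\xi_i$ and the $\xi_i$ are independent standard exponentials. We have

$$|\phi'(u)|\le 4M(n+1)/N\qquad\text{for } \frac{N}{4(n+1)}\le u\le\frac34. \tag{3.1}$$

Let $\Omega_N$ be the event that $|\Gamma_{n+1}-n-1|\le N^{1/20}\sqrt{n+1}$ and that

$$|\Gamma_{r+k}-\Gamma_r-k|\le N^{1/20}\sqrt k,\qquad \sum_{i=r+1}^{r+k}\xi_i^2\le3k \tag{3.2}$$

whenever $r\ge0$, $k\ge N^{3/5}$ and $r+k\le\min(3N,n)$. By Markov's inequality with moments of order 100, each of these $O(N^2)$ conditions fails with probability $O(N^{-5})$. Thus $\Pr(\Omega_N^c)\le CN^{-3}$.

For an interval of ranks $A=(r,r+k]$ put

$$f_A=\frac{k}{(n+1)(t_{r+k}-t_r)},\qquad \epsilon_A=\frac{\Gamma_{r+k}-\Gamma_r-k}{\sqrt k},$$

and let $\phi_A$ be the mean of $\phi$ over $U(A)=(U_r,U_{r+k})$.

**Lemma 1.** Let $A=(r,r+k]\subset[N/2,5N'/4]$, with $N^{3/5}\le k\le N^{4/5}$. On $\Omega_N$,

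$$|(n+1)U_i-i|\le CN^{11/20}\qquad (N/2\le i\le 5N'/4), \tag{3.3}$$

$$\sqrt k\,\log f_A=\sqrt k\,\phi_A-\epsilon_A+O(1), \tag{3.4}$$

$$f_A/J(u)=1+O(N^{1/20}k^{-1/2}+k/N)\qquad(|(n+1)u-r|\le5k). \tag{3.5}$$

Proof: The first bound follows from the definition of $\Omega_N$. It places $U(A)$ in the range of (3.1), so $\phi$ oscillates by $O(k/N)$ on $U(A)$. Expanding the exponential about $\phi_A$ gives

$$t_{r+k}-t_r=\int_{U(A)}e^{-\phi}=|U(A)|\,e^{-\phi_A}\big(1+O(k^2/N^2)\big).$$

Moreover

$$\log\frac{(n+1)|U(A)|}{k}=\frac{\epsilon_A}{\sqrt k}+O(N^{1/10}/k)+O(N^{-9/20}).$$

All three error terms are $O(k^{-1/2})$, which proves (3.4). Then (3.5) follows from (3.1), (3.3), (3.4) and $|\epsilon_A|\le N^{1/20}$. ∎

The next lemma estimates the slope of a concave function with a total squared error that does not grow with the number of sites. We write $\|X\|_p=(E|X|^p)^{1/p}$.

**Lemma 2.** Let $\mathcal J$ be a set of $L$ consecutive integers, and let $W$ be the power of 2 with $\sqrt L\le W<2\sqrt L$. Let $\psi$ be concave, with $|\psi'|\le M_1$, on an open interval containing all points within $2W$ of $\mathcal J$.

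Suppose that at the integers within $2W$ of $\mathcal J$ we observe $z_j$, and that

$$|z_j-\psi(j)-e_j|\le M_1\quad\text{on an event }\Omega,$$

where the $e_j$ are independent, $Ee_j=0$ and $Ee_j^8\le M_1$. Then there are estimates $s_j\in[-M_1,M_1]$, computed from $z$, $\mathcal J$ and $M_1$, such that

$$\sum_{j\in\mathcal J}\|\Delta_j\|_4^2\le C(M_1),\qquad\text{where } \Delta_j=1_\Omega\sup_{|x-j|\le2}|s_j-\psi'(x)|. \tag{3.6}$$

Proof: Fix $j$. For $w=1,2,4,\dots,W$ put

$$D_w^-=\frac1{w^2}\sum_{i=0}^{w-1}(z_{j-i}-z_{j-i-w}),\qquad D_w^+=\frac1{w^2}\sum_{i=0}^{w-1}(z_{j+i+w}-z_{j+i}).$$

Let $\alpha=2M_1+1$, and let $I_w=[D_w^+-\alpha/w,\ D_w^-+\alpha/w]$, which may be empty. Intersect $[-M_1,M_1]$ successively with $I_W,I_{W/2},\dots,I_1$, stopping just before the intersection would become empty. Let $s_j$ be the midpoint of the resulting interval.

Call $w$ *bad* if replacing $z$ by $e$ in $D_w^-$ or $D_w^+$ gives a number exceeding $1/w$ in absolute value. By the eighth moment bound this has probability at most $Cw^{-4}$. Put

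$$\mu(j,w)=\psi'(j-2w)-\psi'(j+2w).$$

If $\Omega$ holds and $w$ is not bad, concavity shows that $I_w$ contains $\psi'(j)$ and has length at most $\mu(j,w)+4\alpha/w$.

Let $v\le W$ be a power of 2, and suppose $\Omega$ holds. If no $w\ge v$ is bad, then $s_j\in I_v$. If the largest bad $w$ satisfies $v\le w<W$, then $s_j\in I_{2w}$. If $W$ is bad, the error is at most $2M_1$. Therefore

$$\|\Delta_j\|_4\le\mu(j,1)+\mu(j,v)+\frac{4\alpha}{v}+C\sum_{w<W}\frac{\mu(j,2w)}w+\frac CW. \tag{3.7}$$

Since $\psi'$ decreases by at most $2M_1$ in all, $\sum_j\mu(j,w)^2\le16M_1^2w$. Hence the first, fourth and fifth terms of (3.7) have bounded Euclidean norm as vectors indexed by $j\in\mathcal J$.

Now take $v=v_j$, the largest $v\le W$ with $\mu(j,v)\le1/v$, or $v_j=1$ if there is none. Then $\mu(j,v_j)\le\mu(j,1)+1/v_j$, so it remains to bound $\sum v_j^{-2}$. The indices with $v_j=W$ contribute at most 1. For the others, $\mu(j,2v_j)>1/(2v_j)$.

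Go through the intervals $[j-4v_j,j+4v_j]$ of these other indices in order of increasing length, keeping each one that is disjoint from those already kept. For every such $j$ there is then a kept index $i$ with $v_i\le v_j$ and $|i-j|\le8v_j$. Their contribution is therefore at most

$$\sum_{i\text{ kept}}\ \sum_{j}\max(v_i,|i-j|/8)^{-2}\le C\sum_{i\text{ kept}}\frac1{v_i}\le2C\sum_{i\text{ kept}}\mu(i,2v_i)\le4CM_1.\qquad∎$$

**Lemma 3.** For every $R$, $\ \eta(T_R,\mathcal C(M))^2\le C\Lambda(R)$.

Proof: Write $\Lambda=\Lambda(R)$, and put $x=\min\{d(i)/2,(i^*)^{2/3}\}$. At least $x$ ranks in the window of $i$ have $d\ge d(i)/2$, so $\lambda(i)\ge x^3/(i^*)^2$. Consequently

$$d(i)\le2\Lambda^{1/3}(i^*)^{2/3}\qquad\text{for all }i,\text{ if }\Lambda<1. \tag{3.8}$$

Since $\eta\le1$, we may assume that $\Lambda$ is below a small constant. By (3.8), $R$ then contains every rank with $i^*\le4N_0$.

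Let group $N$ consist of the gaps $(t_r,t_{r+k})$ with $k\ge2$, $N\le r<2N$ and $r\le(n+1)/2$. The remaining gaps are grouped in the same way after reflection. If group $N$ is not empty, then $N\ge N_0$ and $\Lambda_N\ge1/(4N^2)$. Thus $\Pr(\Omega_N^c)\le C\Lambda_N$.

Put $m=\lfloor N^{2/3}/2\rfloor$. By (3.8) we may assume that $d(i)\le m/8$ for all ranks $i\le3N$. Let $r_j$ be the least element of $R$ not below $jm$, and let $A_j=(r_j,r_{j+1}]$. In the range that we use, $r_j\le jm+m/2$, and the length $k_j$ of $A_j$ lies in $[m/2,3m/2]$.

Apply Lemma 2 with $\Omega=\Omega_N$, $\mathcal J=\{\lfloor r/m\rfloor:N\le r\le N'\}$ and

$$z_j=\sqrt m\log f_{A_j},\qquad \psi(x)=\sqrt m\,\phi\Big(\frac{xm}{n+1}\Big),\qquad e_j=-\sqrt{m/k_j}\,\epsilon_{A_j}.$$

Here $L\le CN^{1/3}$, so only ranks within $O(N^{5/6})$ of the octave are used. By (3.1), $|\psi'|\le4M$. The $e_j$ are independent and centered, with bounded eighth moments. The remaining hypothesis follows from (3.3) and (3.4).

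For a gap $I=(t_r,t_{r+k})$ of the group with $\lfloor r/m\rfloor=j$, take

$$b_I=(n+1)m^{-3/2}s_jf_{A_j}.$$

We have $k\le m/2$. So on $\Omega_N$, (3.3) shows that $x=(n+1)u/m$ is within 2 of $j$ for all $u\in F(I)$. By (2.3) and (3.5),

$$1_{\Omega_N}\,\omega_I\le \frac CN\,(n+1)(U_{r+k}-U_r)\,(\Delta_j+N^{-1/5}).$$

The moments of the beta distribution give $\|(n+1)(U_{r+k}-U_r)\|_4\le4k$.

Next, $k^3\le C\sum_{r<i<r+k}d(i)^2$. The gaps with a given $j$ all lie in the window of the left end of any one of them. Hence their values of $k^3$ sum to at most $CN^2\Lambda_N$. By the Cauchy–Schwarz inequality and (3.6),

$$E\,1_{\Omega_N}\sum_{I\in\text{group }N}n_I\omega_I^2\le C\Lambda_N\sum_{j\in\mathcal J}\big(\|\Delta_j\|_4^2+N^{-2/5}\big)\le C\Lambda_N.$$

The lemma follows from (2.4). ∎

A sequential rule can look for the corners of $\phi$ first and then concentrate its knots near them.

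**Lemma 4.** For every $\ell\ge1$ there is a rule with $\ell$ knots, asking only for order statistics, with $\eta(T,\mathcal C(M))\le Cn^{3/10}/\ell$.

Proof: Let $w\ge N_0$ be a power of 2, and write $\nu=N^{1/5}$. We shall use at most $C\nu w$ questions in octave $N$, and show that it contributes at most $C\nu/w^2$ to (2.4). Summing over $N$ gives at most $Cn^{1/5}w$ questions and $\eta\le Cn^{1/10}/w$. Taking $w$ of order $\ell n^{-1/5}$ then proves the lemma when $\ell$ exceeds a large multiple of $n^{3/10}$. For smaller $\ell$ it is trivial.

*The rule.* If $N^{4/5}\le w$, ask for every order statistic in the octave. Otherwise let $k_0$ and $k_1$ be the largest powers of 2 not exceeding $N^{4/5}$ and $N^{2/3}$.

A *cell* is an interval $A=(jk,(j+1)k]$, with $k$ a power of 2 in $[k_1,k_0]$. Write $A+i$ for its translate by $ik$. The *roots* are the cells of size $k_0$ which meet $(N,N']$. There are at most $2\nu$ of them.

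To examine a cell, ask the six questions needed to compute $f_A$ and

$$D_A^-=\sqrt k\log(f_{A-1}/f_{A-2}),\qquad D_A^+=\sqrt k\log(f_{A+2}/f_{A+1}).$$

Start with the roots. If $D_A^--D_A^+>\kappa$ and $k>k_1$, split $A$ and examine both halves. Make no further splits once their number reaches $\kappa'\nu$. The constants $\kappa$ and $\kappa'$ are chosen below.

Call the examined cells that are not split *leaves*. In a leaf of size $k$, ask for every $(k/w)$th order statistic, or for all of them if $k\le w$. In its gaps use

$$b_I=(n+1)k^{-3/2}D_A^-f_A.$$

A gap near the median that lies in both a lower and an upper leaf may be assigned to either.

*The slopes.* Put

$$g_A=k^{3/2}\phi'/(n+1),\qquad Z_A=|\epsilon_{A-2}-\epsilon_{A-1}|+|\epsilon_{A+1}-\epsilon_{A+2}|.$$

By (3.1), $|g_A|\le4Mk^{3/2}/N$ on the range in use.

The difference $\phi_{A-1}-\phi_{A-2}$ is a weighted average of $\phi'$ over $U(A-2)\cup U(A-1)$, multiplied by the distance between the midpoints of these two intervals. On $\Omega_N$ that distance is $k(n+1)^{-1}(1+O(N^{1/20}k^{-1/2}))$. The same holds on the right of $A$. By (3.4), therefore,

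$$|D_A^\pm-\bar g_A^\pm|\le Z_A+C_0\qquad\text{on }\Omega_N, \tag{3.9}$$

where $\bar g_A^\pm$ is a weighted average of $g_A$ over $U(A\pm1)\cup U(A\pm2)$. By concavity, $\bar g_A^+\le g_A\le\bar g_A^-$ on $U(A)$.

Call $A$ *bent* if $g_A$ decreases by more than 1 on the fixed interval $[(j-3)k,(j+4)k]/(n+1)$. For each $k$ these intervals have bounded overlap, so at most $Ck^{3/2}/N$ cells of size $k$ are bent. There are thus at most $C_2\nu$ bent cells in all. By (3.3) and (3.9), on $\Omega_N$ a cell which is split but not bent satisfies

$$Z_A>(\kappa-1)/2-C_0. \tag{3.10}$$

*The noise.* A *forest* is a set of cells consisting of the roots and some of their descendants, and containing the parent of each non-root member. We claim that, outside an event of probability $Ce^{-\nu}$, every forest $\mathcal S$ satisfies

$$\sum_{A\in\mathcal S}Z_A^2\le C_1(|\mathcal S|+\nu). \tag{3.11}$$

For a cell $B$ of size $k$, write $\epsilon_B-\epsilon_{B+1}=\sum_i(\xi_i-1)y_B(i)$, where $y_B=k^{-1/2}(1_B-1_{B+1})$. Let $B'$ have size $k'\le k$. Then $\langle y_B,y_{B'}\rangle=0$ unless the common end point of $B'$ and $B'+1$ is one of the three end points of $B$ and $B+1$. In that case its absolute value is at most $2\sqrt{k'/k}$. So the Gram matrix of the $y_B$ has bounded absolute row sums.

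It follows that any combination $y=\sum a_By_B$ with $\sum a_B^2=1$ satisfies $\sum_i y(i)^2\le C$. Also $\max_i|y(i)|\le Ck_1^{-1/2}\le CN^{-1/3}$. Bernstein's inequality gives

$$\Pr\Big\{\sum_i(\xi_i-1)y(i)>x\Big\}\le e^{-cx^2},\qquad 0\le x\le N^{1/3}.$$

There are at most $4^p$ forests of size $p$, and necessarily $p\le CN^{1/3}$. The unit sphere of $\mathbb R^p$ has a $\frac12$-net of at most $5^p$ points. Take $x^2$ to be a large multiple of $p+\nu$, and apply the union bound over $p$, forests and net points, once with $B=A-2$ and once with $B=A+1$. This proves (3.11).

*The error.* Suppose that $\Omega_N$ and (3.11) hold, and let $s$ be the number of splits. The examined cells form a forest of size at most $2\nu+2s$. If $\kappa$ is large enough, (3.10) and (3.11) give

$$s\le C_2\nu+\tfrac14(3\nu+2s).$$

With $\kappa'=2C_2+2$ the limit on splits is therefore never reached.

Every leaf thus has $D_A^--D_A^+\le\kappa$, or else has $k=k_1$ and hence $|g_A|\le4M$. In either case (3.9) gives $|D_A^--g_A|\le C+Z_A$ on $U(A)$. By (3.5) and $k\le N^{4/5}$, we also have $f_A/J\le2$ and $|g_A|\,|f_A/J-1|\le C$ there. Hence

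$$|\phi'-b_I/J|\le C(n+1)k^{-3/2}(1+Z_A)\qquad\text{on }U(A).$$

A gap of $A$ with $n_I>0$ spans at most $k/w$ spacings. So $n_I\le k/w$ and $((n+1)|F(I)|)^2\le C(k/w)\sum\xi_i^2$, the sum being over those spacings. By (3.2), the gaps of $A$ satisfy

$$\sum n_I\omega_I^2\le C(1+Z_A)^2/w^2.$$

By (3.11) the sum over all leaves is at most $C\nu/w^2$. The excluded events have probability at most $C(N^{-3}+e^{-\nu})$, which is at most $C/w^2$ because $N>w$. ∎

## 4. Lower Bounds for $\eta$ and $\delta$.

In this section all constants are absolute. Fix a smooth odd function $\chi$, supported in $(-4,4)$, with $\chi(x)=x$ on $[-3,3]$.

Let $G_a=[u_a-4h_a,u_a+4h_a]$ be finitely many disjoint subintervals of $(0,1)$. We call $[u_a-3h_a,u_a+3h_a]$ the *core* of $G_a$. A positive concave function $J_0$ on $(0,1)$ defines a log-concave density $f_0$ through $F_0^{-1}(u)=\int_{1/2}^u dv/J_0(v)$. For $\theta_a\in[-1,1]$ put

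$$p_\theta(u)=1+\tau\sum_a\theta_a\beta_ah_a\,\chi\Big(\frac{u-u_a}{h_a}\Big),\qquad f_\theta(x)=f_0(x)\,p_\theta(F_0(x)). \tag{4.1}$$

Here $\tau>0$ is a small constant. We use two configurations.

(A) $u_1\le\frac12$, $\ u_{a+1}\le u_a/2$, $\ h_a\le u_a/16$, $\ \beta_a=1/u_a$, and

$$J_0(u)=\sum_a\frac{u_a^{-1/2}}{8h_a}\int_{G_a}\{\min(u,v)-uv\}\,dv.$$

(B) $h_a=\beta_a=h$ for all $a$, and $J_0(u)=u(1-u)$.

**Lemma 5.** If $\tau$ is small enough, then in both configurations $\frac12\le p_\theta\le2$ and $f_\theta\in\mathcal L$.

Proof: Since $\beta_ah_a\le1/16$ and $\chi$ is odd, $p_\theta$ is a density with the stated bounds. Put $\rho=\log p_\theta$. On $G_a$ we have $|\rho'|\le C\tau\beta_a$ and $|\rho''|\le C\tau\beta_a/h_a$.

At $x=F_0^{-1}(u)$ the derivative of $\log f_\theta$ is $J_0'(u)+J_0(u)\rho'(u)$. So it suffices to show that

$$J_0''+J_0'\rho'+J_0\rho''\le0\qquad\text{almost everywhere.}$$

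This is clear outside the $G_a$. In (B), $J_0''=-2$ and the other terms are $O(\tau)$.

In (A), on $G_a$ we have $J_0''=-u_a^{-1/2}/(8h_a)$ and

$$J_0\le\tfrac54\sum_bu_b^{-1/2}\min(u_a,u_b)\le Cu_a^{1/2}.$$

Concavity then gives $|J_0'|\le Cu_a^{-1/2}$. The other terms are therefore at most $C\tau u_a^{-1/2}/h_a$. ∎

**Lemma 6.** In either configuration, let $u_a=i_a/(n+1)$ and $h_a=w_a/(n+1)$, where $i_a$ and $w_a$ are integers with

$$w_a\ge16\sqrt{i_a},\qquad n\beta_a^2h_a^3\le1.$$

To each rank $j$ with $|j-i_a|\le w_a$ assign an integer $0\le D_j\le w_a$ and the weight $(\beta_aD_j/(n+1))^2$. Let $S$ be the total weight.

Suppose that a rule has the following property: for every sample, the ranks $j$ for which $[t_j,t_{j+D_j})$ contains a knot have total weight at most $S/32$. Then

$$\eta(T,\mathcal L)\ge c\min(1,\sqrt S).$$

Proof: We measure gaps and cores on the scale $u=F_0(x)$. Add the end points of the cores as knots, which does not increase $\eta$.

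Draw independent fair signs $\theta_a$, and draw the sample from $f_\theta$. Then draw $\theta'$ from the posterior law of $\theta$ given the whole sample. The pairs $(\theta,T)$ and $(\theta',T)$ have the same law. By (2.2) and the triangle inequality,

$$4\eta\ge E\|P_\theta(\cdot\,|T)-P_{\theta'}(\cdot\,|T)\|. \tag{4.2}$$

Let $U_i=F_\theta(t_i)$, so that the $U_i$ are uniform order statistics. Call a rank $j$ in window $a$ *useful* if

i) $\theta_a\ne\theta'_a$;

ii) $F_0(t_j)$ and $F_0(t_{j+D_j})$ lie in the core of $G_a$;

iii) $U_{j+D_j}-U_j\ge D_j/(64(n+1))$.

Changing one sign moves the law of the sample by a squared Hellinger distance of at most $C\tau^2n\beta_a^2h_a^3$, which is at most $1/4$ for small $\tau$. Any guess of $\theta_a$ from the sample is therefore wrong with probability at least $1/4$. So i) has probability at least $1/4$.

On $G_a$ the c.d.f. of $p_\theta$ differs from the identity by at most $h_a/2$. So ii) holds if both $U_{i_a\pm2w_a}$ are within $h_a/2$ of their means. By Chebyshev's inequality, ii) fails with probability at most $16i_a/w_a^2\le1/16$.

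A uniform spacing is below $x/(n+1)$ with probability at most $x$. If iii) fails, at least half of its $D_j$ spacings are below $1/(32(n+1))$. By Markov's inequality this has probability at most $1/16$.

Each $j$ is thus useful with probability at least $1/8$. Hence, with probability at least $1/16$, the useful ranks have weight at least $S/16$. On that event discard the ranks for which $[t_j,t_{j+D_j})$ contains a knot, and those with $D_j=0$. Weight at least $S/32$ remains. Each remaining $t_j$ is missing, and lies in a gap $I$ contained in a core, with $|I|\ge D_j/(128(n+1))$.

On such a gap, with midpoint $u_I$, a missing point has density

$$\frac{1+b(u-u_I)}{|I|},\qquad b=\frac{\tau\theta_a\beta_a}{p_\theta(u_I)}.$$

Under $\theta'$ the coefficient has the opposite sign. The likelihood ratio $L_j$ of $\theta'$ to $\theta$ for one such point therefore satisfies

$$|L_j-1|\le\gamma_j,\qquad E(L_j-1)^2\ge c\gamma_j^2,\qquad\text{where }\gamma_j=8\tau\beta_a|I|\le\tfrac12.$$

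Expectations here and in the rest of the proof are under $P_\theta(\cdot\,|T)$, with $\theta$, $\theta'$ and $T$ fixed.

By (2.1), after a random permutation within each gap, both conditional laws in (4.2) are product measures. Take one coordinate for each remaining $j$, so that $\sum\gamma_j^2\ge cS$. Keep a subset of these coordinates for which $\sigma^2=\sum\gamma_j^2$ lies between $c\min(1,S)$ and 1. Let $L$ be the product of their likelihood ratios.

By independence, $\|L-1\|_2^2\ge c\sigma^2$. Since $EL_j^4\le1+C\gamma_j^2$, the partial products form a martingale whose $j$th difference has fourth moment norm at most $C\gamma_j$. Burkholder's inequality gives $\|L-1\|_4\le C\sigma$. By Hölder's inequality,

$$\|L-1\|_1\ge\|L-1\|_2^3\big/\|L-1\|_4^2\ge c\sigma.$$

Dropping coordinates cannot increase total variation distance, so the lemma follows from (4.2). ∎

**Lemma 7.**

i) For every $R$, $\ \eta(T_R,\mathcal L)\ge c\min\{1,\Lambda(R)^{1/2}\}$.

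ii) There is $c_0>0$ such that every rule with $1\le\ell\le c_0n$ knots has $\eta(T,\mathcal L)\ge c\min(1,n^{3/10}/\ell)$.

Proof: i) Choose $N_1$ so that $16\sqrt i\le\lfloor i^{2/3}\rfloor\le i/16$ for all $i\ge N_1$.

Suppose first that some rank with $i^*\le2N_1$ is not in $R$. By reflection and by adding knots, we may assume that $i=i^*$ and that $i$ is the only omitted rank. Compare the uniform density on $[0,1]$ with the density on $[0,1]$ proportional to $\exp\min(0,nx-1)$. Both are log-concave. With $t_0=0$ and $t_{n+1}=1$, consider the event

$$t_{i-1}\le\frac1{4n},\qquad \frac3{4n}\le t_{i+1}\le\frac1n<t_{i+2}.$$

Under the uniform density its probability is at least $\binom n{i+1}(4n)^{-i-1}(1-1/n)^n\ge c$. On this event the second likelihood is at least $e^{-i-1}$ times the first.

The two conditional densities of $t_i$ are then proportional to 1 and to $e^{nx}$, on an interval of length at least $1/(2n)$. Their distance is at least $c$. So (2.2) and the triangle inequality give $\eta\ge c$.

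Suppose next that $R$ contains all ranks with $i^*\le2N_1$. For each $N$ with $\Lambda_N>0$ choose a rank attaining $\Lambda_N$. These ranks have $i^*>N_1$. Divide them into four classes, according to the parity of $\log_2N$ and the side of the median. One class carries at least $\Lambda(R)/4$. After reflection if necessary, list it as $i_1>i_2>\cdots$, with $i_1\le(n+1)/2$ and $i_{a+1}\le i_a/2$.

Apply Lemma 6 in configuration (A), with $w_a=\lfloor i_a^{2/3}\rfloor$ and $D_j=\min(d(j),w_a)$. No interval $[t_j,t_{j+D_j})$ contains a knot.

If $d\le w_a$ throughout window $a$, the weight of that window is $\lambda(i_a)$. Otherwise at least $w_a/2$ of its ranks have $D_j\ge w_a/2$, and its weight is at least $c$. So $S\ge c\min\{1,\Lambda(R)\}$, which proves i).

ii) By taking $c_0$ small we may suppose that $n$ is large. We may also suppose that $\ell\ge n^{3/10}$, since a rule need not use all its questions.

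Use configuration (B), with $w_a=w=\lfloor n^{4/5}\rfloor$ and with as many centers $i_a$ as will fit, spaced $9w$ apart. The windows contain at least $n/10$ ranks. Put $D_j=D=\lfloor n/(320\ell)\rfloor$, so that $1\le D\le w$.

A knot belongs to at most $D$ of the intervals $[t_j,t_{j+D})$. Thus at most $n/320$ ranks are affected, and Lemma 6 applies with

$$S\ge\frac n{10}\Big(\frac{hD}{n+1}\Big)^2\ge c\,\frac{n^{3/5}}{\ell^2}.\qquad∎$$

In the definition of $\delta$ the reconstructed sample need not pass through the knots, so a different argument is needed. We hide a detectable change in $f$ inside a single gap.

**Lemma 8.** Let $n\to\infty$.

i) If $|R|=O(n^{1/3})$, then $\liminf\delta(T_R,\mathcal L)>0$. If $|R|=o(n^{1/3})$, then $\delta(T_R,\mathcal L)\to1$.

ii) Let $T$ consist of $t_1$, $t_n$ and the counts in $\ell$ equal bins between them. If $\ell=o(n^{1/3}\log n)$, then $\delta(T,\mathcal L)\to1$.

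Proof: Use configuration (A) with a single interval $G_1$, and write $h=h_1$. Suppose that, under $f_0$, the probability of a knot in $F_0^{-1}(G_1)$ tends to zero.

Samples from $f_\theta$ and $f_0$ can be coupled to agree outside this interval. When no knot falls in it, they give the same answers. Thus $\sup_\theta\|P_\theta^T-P_0^T\|\to0$.

On the other hand, the Hellinger affinity of $P_\theta$ and $P_{\theta'}$ is at most $\exp\{-c(\theta-\theta')^2nh^3\}$. Taking $\theta=1$ and $\theta'=-1$ gives

$$2\delta\ge1-e^{-cnh^3}-o(1).$$

If $nh^3\to\infty$, fix any $m$ distinct values of $\theta$. There are disjoint events which have probability tending to 1 under the respective $P_\theta$. The $m$ reconstructed laws are asymptotically equal, so one of them gives its own event probability at most $1/m+o(1)$. Since $m$ is arbitrary, $\delta\to1$.

It remains to choose $u_1$ and $h$.

i) Put $\ell=|R|$. For large $n$, some rank $i\in[n/4,n/2]$ has $d(i)\ge n/(10\ell)$. Take $u_1=i/(n+1)$ and $h=1/(100\ell)$. A knot can fall in $F_0^{-1}(G_1)$ only if

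$$\max_r|F_0(t_r)-r/(n+1)|\ge1/(20\ell).$$

The left side is $O_P(n^{-1/2})$, so this has probability tending to zero.

ii) Take $u_1=\frac12$, and choose $h\to0$ with $nh^3\to\infty$ and $h\ell/\log n\to0$. Outside $G_1$, $J_0(u)=\min(u,1-u)/\sqrt2$. After a change of scale, therefore, $f_0(x)=(\frac12+o(1))e^{-|x|}$ outside $F_0^{-1}(G_1)=[-x_0,x_0]$, where $x_0=O(h)$.

Fix $A$, and restrict attention to the event $|t_1+\log n|\le A$, $|t_n-\log n|\le A$. Its limiting probability tends to 1 as $A\to\infty$.

On this event the knot $(1-j/\ell)t_1+(j/\ell)t_n$ can lie in $[-x_0,x_0]$ only if $|2j/\ell-1|\le(A+1)/\log n$. There are at most $1+(A+1)\ell/\log n$ such $j$, and for large $n$ each has $j/\ell\ge1/3$.

Given $t_1$, the density of $t_n$ on the range considered is at most $Ce^A$. Each such $j$ therefore contributes probability at most $Ce^Ah$. The total tends to zero. ∎

## 5. The Optimal Choice of Knots.

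We can now state the main results. In both theorems $\mathcal F$ is any class with $\mathcal L\subset\mathcal F\subset\mathcal C(M)$. The constants $c$ and $c_0$ are absolute, and $C$ depends only on $M$.

**Theorem 1.** For every $n\ge2$ and every nonempty prescribed set of ranks $R$,

$$c\min\{1,\Lambda(R)^{1/2}\}\le\eta(T_R,\mathcal F)\le C\min\{1,\Lambda(R)^{1/2}\}.$$

In particular, $T_{R_n}$ is asymptotically sufficient for $\mathcal F$ if and only if $\Lambda(R_n)\to0$.

Proof: This follows from Lemma 3, Lemma 7 i) and $\eta\le1$. ∎

**Theorem 2.** For $1\le\ell\le c_0n$, the infimum of $\eta(T,\mathcal F)$ over all rules with $\ell$ knots, as defined in Section 2, satisfies

$$c\min(1,n^{3/10}/\ell)\le\inf_T\eta(T,\mathcal F)\le C\min(1,n^{3/10}/\ell).$$

Proof: This follows from Lemma 4 and Lemma 7 ii). ∎

It remains to minimize $\Lambda(R)$. For $\ell\ge2$ and $L=\lfloor\ell/2\rfloor$, let $R_\ell$ consist of the ranks

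$$r_j=\Big\lceil\frac{n+1}2\Big(\frac jL\Big)^4\Big\rceil\quad\text{and}\quad n+1-r_j,\qquad j=1,\dots,L. \tag{5.1}$$

These ranks do not depend on $M$.

**Corollary.** Let $\mathcal L\subset\mathcal F\subset\mathcal C(M)$.

i) For $2\le\ell\le n/2$,

$$c\min(1,n^{1/3}/\ell)\le\min_{|R|\le\ell}\eta(T_R,\mathcal F)\le\eta(T_{R_\ell},\mathcal F)\le C\min(1,n^{1/3}/\ell).$$

ii) Prescribed sets of at most $\ell_n$ ranks with $\eta\to0$ exist if and only if $\ell_n/n^{1/3}\to\infty$. The same holds with $\delta$ in place of $\eta$.

iii) Let $k\ge2$ and $0\le m\le n/8$. Let $R$ consist of the multiples of $k$ together with all ranks having $i^*\le m$. If $m=0$, then $\eta\ge c$. For $m\ge1$, $\eta\to0$ if and only if $k=o(m^{2/3})$, and in that case $|R|/n^{3/5}\to\infty$.

Proof: i) For the upper bound we may assume $L\ge n^{1/3}$, so that $r_1=1$. The mean value theorem applied to (5.1) gives $d(i)\le4n^{1/4}(i^*)^{3/4}/L$. Hence $\Lambda_N\le Cn^{1/2}N^{1/6}/L^2$, and summing over $N$ gives $\Lambda(R_\ell)\le Cn^{2/3}/\ell^2$.

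For the lower bound let $|R|\le\ell$, and put $D=\max(1,\lfloor n/(4\ell)\rfloor)$. At most $(2D-1)\ell\le n/2$ ranks have $d<D$, and at most $n/4$ have $i^*<n/8$. So at least $n/4$ ranks have both $d\ge D$ and $i^*\ge n/8$.

Some interval of diameter at most $(n/8)^{2/3}$ contains at least $cn^{2/3}$ of these ranks. For any one of them, $\lambda(i)\ge cn^{-4/3}D^2\ge cn^{2/3}/\ell^2$. Now apply Theorem 1.

ii) Sufficiency follows from i) and $\delta\le2\eta$. Necessity follows from Lemma 8 i), applied along a subsequence on which $\ell_n=O(n^{1/3})$.

iii) If $m=0$, then $\lambda(1)\ge1$. Let $m\ge1$. We have $d\le k$ everywhere and $\lambda(i)=0$ for $i^*\le m/2$. Thus $\Lambda(R)\le Ck^2m^{-4/3}$.

Conversely, some rank in $(m,3m]$ has $d\ge c\min(k,m)$. By (3.8), $\Lambda(R)\to0$ then forces $k=o(m^{2/3})$. Finally $|R|\ge\max(m,\lfloor n/k\rfloor)$, so

$$|R|^{5/3}/n\ge m^{2/3}\lfloor n/k\rfloor/n\to\infty.\qquad∎$$

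For example, let $\ell$ be of order $n^{1/3}(\log n)^{1/2}$. Over $\mathcal L$, the deficiency of the variable knots (5.1) tends to 0. By Lemma 8 ii), the deficiency of the same number of knots spaced equally over the sample range tends to 1.
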